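# γ-balanced multilinear 0–1 optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which signs of the coefficients of a multilinear polynomial $f$ in 0–1 variables guarantee that the flower relaxation solves the problem of maximizing $f$. We prove that this relaxation is exact for all polynomials with prescribed nonlinear monomials and prescribed signs if and only if the associated signed hypergraph satisfies two conditions: no special cycle of length at least three has an odd number of negative edges, and the positive edges induce a laminar family on every negative edge. Under these conditions, $f$ can be maximized in strongly polynomial time by means of a compact linear program. The result extends both the characterization of the sign patterns for which the standard linearization is exact and the theorem that flower inequalities describe the multilinear polytope of γ-acyclic hypergraphs. It also determines the sign patterns for which 2-link inequalities suffice.

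**Keywords—** multilinear 0–1 optimization, flower inequalities, signed hypergraph, special cycle, balanced hypergraph

## 1 Introduction

Let $V$ be a finite set and let $E$ be a collection of subsets of $V$, each with at least two elements. This paper is concerned with the $\mathcal{NP}$-hard problem

$$\max_{x\in\{0,1\}^V} f(x)=\sum_{v\in V}c_vx_v+\sum_{e\in E}a_e\prod_{v\in e}x_v, \tag{1}$$

where $a_e\neq0$ for all $e\in E$. The usual way to linearize (1) is to introduce a variable $y_e$ for each product. We work with the complemented variables $u_v=1-x_v$ and $u_e=1-y_e$. The *standard linearization* then consists of the bounds $0\le u\le1$ and of the inequalities $u_v\le u_e$ for $v\in e$ and $u_e\le\sum_{v\in e}u_v$.

The last inequality can be generalized: a monomial can vanish only if at least one member of any family of monomials and variables covering it vanishes. This gives the *flower inequalities* of Del Pia and Khajavirad [8], which include the *2-link inequalities* of Crama and Rodríguez-Heck [6]. In the extended form of Khajavirad [16], they define a relaxation that dominates every recursive McCormick linearization. Schutte and Walter [20] showed that it coincides with the intersection of the relaxations given by all recursive linearizations.

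The standard linearization defines an integer polytope if and only if the hypergraph $H=(V,E)$ is Berge-acyclic [3, 8], and the flower relaxation does so if and only if $H$ is γ-acyclic [8]. Buchheim, Crama and Rodríguez-Heck [3], building on [5], obtain the first of these results from a finer one. They show that the standard linearization is exact for all polynomials with a given sign pattern if and only if no special cycle of $H$ has an odd number of negative edges. This condition holds for many highly cyclic instances, including all those with positive coefficients $a_e$.

In [3], contrary to the usual convention, special cycles of length two are counted. A positive and a negative monomial may therefore never share two variables. Such overlaps are what flower inequalities are designed to handle, which suggests the following question: *for which sign patterns is the flower relaxation exact?* To our knowledge, this has not been studied. We show that all cycles of length two become harmless, and that exactly one new obstruction appears, namely two positive edges that cross inside a negative edge. We call the resulting signed hypergraphs *γ-balanced*. This fills the last entry of the following table.

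| | exact for all sign patterns | exact for a given sign pattern |
|---|---|---|
| standard linearization | Berge-acyclic [3, 8] | no negative special cycle [3, 5] |
| flower relaxation | γ-acyclic [8] | γ-balanced (Theorem 1) |

It follows that (1) is solvable in strongly polynomial time on γ-balanced instances, with no bound on degree or treewidth. The earlier proofs do not carry over: the constraint matrix is in general not balanced, and the hypergraph need not have a tree-like structure. Our proof combines an exchange argument for pairs of solutions with a shrinking operation that preserves the class.

## 2 Definitions and statement of the main results

Let $H=(V,E)$ be a hypergraph. When convenient, a vertex is regarded as a singleton. A set $K\subseteq V\cup E$ is a *cover* of an edge $e$ if the union of its members contains $e$.

**Definition 1.** The *flower relaxation* $F_H$ is the set of all $u\in[0,1]^{V\cup E}$ such that

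$$u_v\le u_e\qquad \forall v\in e,\ \forall e\in E, \tag{2}$$

$$u_e\le\sum_{q\in K}u_q\qquad \forall e\in E,\ \forall \text{ covers } K\subseteq V\cup E \text{ of } e. \tag{3}$$

The *2-link relaxation* is obtained by keeping in (3) only the covers that contain at most one edge.

For $X\subseteq V$, let $\chi(X)\in\{0,1\}^{V\cup E}$ have entry $1$ at the vertices of $X$ and at the edges meeting $X$, and entry $0$ elsewhere. These vectors are the integer points of $F_H$. The *linearized form* of $f$ is

$$L_f(u)=\sum_{v\in V}c_v(1-u_v)+\sum_{e\in E}a_e(1-u_e).$$

Thus $f(x)=L_f(\chi(X))$ for $X=\{v: x_v=0\}$. A relaxation is *exact for $f$* if the maximum of $L_f$ over it equals the optimal value of (1).

**Definition 2.** A *signed hypergraph* $H(s)$ consists of $H$ and a *sign pattern* $s\in\{-1,1\}^E$, which splits $E$ into the set $E^+$ of *positive* edges and the set $E^-$ of *negative* edges. A polynomial $f$ as in (1) *has sign pattern* $s$ if $\operatorname{sgn}(a_e)=s_e$ for all $e\in E$. Its linear coefficients are unrestricted.

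**Definition 3.** The *signed flower polytope* $F_{H(s)}$ is the set of all $u\in[0,1]^{V\cup E}$ such that

$$u_v\le u_p\qquad \forall v\in p,\ \forall p\in E^+, \tag{4}$$

$$u_e\le\sum_{q\in K}u_q\qquad \forall e\in E^-,\ \forall\text{ covers } K\subseteq V\cup E^+\text{ of } e. \tag{5}$$

Clearly $F_H\subseteq F_{H(s)}$. A 0–1 vector $u$ belongs to $F_{H(s)}$ if and only if, for $X=\{v:u_v=1\}$,

$$u_p\ge\chi_p(X)\quad\forall p\in E^+,\qquad u_e\le\chi_e(X)\quad\forall e\in E^-. \tag{6}$$

**Definition 4.** A *special cycle* of length $k\ge2$ is a cyclic sequence $(v_1,e_1,\dots,v_k,e_k)$ of distinct vertices and distinct edges such that $e_t\cap\{v_1,\dots,v_k\}=\{v_t,v_{t+1}\}$ for all $t$, where $v_{k+1}=v_1$. It is *long* if $k\ge3$. It is *negative* if it has an odd number of negative edges.

Long special cycles are also known as β-cycles. We call $p\cap e$ the *trace* of $p$ on $e$. Two sets *cross* if they intersect and neither contains the other, and a family is *laminar* if no two of its members cross.

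**Definition 5.** A signed hypergraph is *γ-balanced* if

- (B1) it has no long negative special cycle, and
- (B2) for every negative edge $e$, the traces of the positive edges on $e$ form a laminar family.

Our main result is the following theorem, which is proved in Section 3.

**Theorem 1.** *For a hypergraph $H=(V,E)$ and a sign pattern $s\in\{-1,1\}^E$, the following statements are equivalent:*

(a) *For all $f$ with sign pattern $s$, every vertex of $F_H$ maximizing $L_f$ is integer.*

(b) *$F_H$ is exact for all $f$ with sign pattern $s$.*

(c) *$H(s)$ is γ-balanced.*

(d) *$F_{H(s)}$ is an integer polytope.*

**Remark 1.** In the original definition [8], the edges in a cover of $e$ are pairwise disjoint, and each has at least two vertices in $e$. If $H(s)$ is γ-balanced, such covers suffice in (5). Indeed, by (B2), the members of a minimal cover have pairwise disjoint nonempty traces on $e$. Two of its edges with a common vertex would then form with $e$ a negative special cycle of length three. Finally, by (4), an edge with trace $\{v\}$ can be replaced by $v$. The proofs of Propositions 1 and 2 below therefore show that Theorem 1 also holds for the flower relaxation as defined in [8].

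**Remark 2.** The following γ-balanced instances lie outside the classical tractable classes. Let $\Gamma$ be a bipartite graph with sides $L$ and $R$ and minimum degree at least two. Take as vertices the nodes of $\Gamma$, together with a vertex $t_{ij}$ for each edge $ij$ of $\Gamma$, where $i\in L$ and $j\in R$. The negative edges are the sets $e_{ij}=\{i,j,t_{ij}\}$. The positive edges are the sets $p_i=\{i\}\cup\{t_{ij}: j\text{ adjacent to }i\}$ for $i\in L$.

Only one positive edge meets $e_{ij}$, so (B2) holds. A long special cycle cannot traverse $e_{ij}$ from $i$ to $t_{ij}$, since the only other edge containing $t_{ij}$ also contains $i$. Hence the negative edges of such a cycle are exactly those by which it enters or leaves $R$, and (B1) holds.

On the other hand, every edge lies on a negative special cycle of length two, so the result of [3] does not apply. The hypergraph is not β-acyclic, and its incidence graph contains a subdivision of $\Gamma$, so that the treewidth can be arbitrarily large. Moreover, the mixed second difference of $f$ in the variables of $i$ and $t_{ij}$ takes both signs. Thus no complementation of variables makes $f$ supermodular.

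Separating flower inequalities is $\mathcal{NP}$-hard in general [12]. Condition (B2) removes this difficulty.

**Corollary 1.** *If $H(s)$ is γ-balanced, then $F_{H(s)}$ has an extended formulation of polynomial size, with coefficients in $\{-1,0,1\}$ and at most $\sum_{e\in E^-}(|e|-1)$ additional variables. Problem (1), restricted to γ-balanced instances, can be solved in strongly polynomial time.*

*Proof.* For $e\in E^-$, let $\mathcal L_e$ be the laminar family consisting of $e$, its singletons, and the nonempty traces of positive edges on $e$. At most $|e|-1$ of its members are not singletons. For each such member $T$, introduce a variable $z_{e,T}$, and let $\mathrm{ch}(T)$ be the partition of $T$ into the maximal members of $\mathcal L_e$ properly contained in it. Let $z_{e,\{v\}}$ stand for $u_v$. Replace (5) by

$$u_e\le z_{e,e},\qquad z_{e,T}\le\sum_{S\in \mathrm{ch}(T)}z_{e,S},\qquad z_{e,T}\le u_p\quad(p\in E^+,\ p\cap e=T).$$

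Suppose that $u\ge 0$ satisfies (4). By induction on $|T|$, the largest value of $z_{e,T}$ allowed by the last two families of constraints is the minimum of $\sum_{q\in K}u_q$ over all $K\subseteq V\cup E^+$ whose traces on $e$ partition $T$. Every cover of $e$ contains such a set for $T=e$. Hence the new system projects onto $F_{H(s)}$.

By Theorem 1(d) and (6), the maximum of $L_f$ over this system is the optimal value of (1). Linear programs with a $0,\pm1$ constraint matrix are solvable in strongly polynomial time [21]. An optimal solution of (1) is found by fixing the variables $u_v$ one at a time. □

Call $w\in\mathbb R^{V\cup E}$ *compatible* with $s$ if $w_p\le0$ for $p\in E^+$ and $w_e\ge0$ for $e\in E^-$. The next observation will be used twice.

**Lemma 1.** *Let $w$ be compatible with $s$, and suppose that $w\cdot\hat u>w\cdot\chi(X)$ for all $X\subseteq V$. Then there is an $f$ with sign pattern $s$ for which no relaxation containing $\hat u$ is exact.*

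*Proof.* After a small perturbation, $w$ is still compatible, the strict inequalities still hold, and $w_e\ne0$ for all $e\in E$. Put $c_v=-w_v$ and $a_e=-w_e$. Then $L_f(u)-w\cdot u$ is constant. □

**Corollary 2.** *The 2-link relaxation is exact for all $f$ with sign pattern $s$ if and only if (B1) holds and, on every negative edge, the traces of positive edges that have at least two elements form a chain.*

*Proof.* Under these conditions $H(s)$ is γ-balanced, and by Remark 1 the covers with at most one edge suffice in (5). The 2-link relaxation is thus contained in $F_{H(s)}$, and it is exact by Theorem 1(d) and (6).

Conversely, let the 2-link relaxation be exact for all $f$ with sign pattern $s$. Then so is $F_H$, and $H(s)$ is γ-balanced. If the chain condition fails, two positive edges $p,p'$ have disjoint traces of size at least two on a negative edge $e$. Choose two-element sets $A\subseteq p\cap e$ and $A'\subseteq p'\cap e$, and put $W=A\cup A'$.

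For $T\subseteq W$, let $\varphi(T)=(|T|-1)/3$ if $T$ contains $A$ or $A'$, and let $\varphi(T)=|T|/3$ otherwise. Adding an element to $T$ raises $\varphi$ by $0$ or by $1/3$. Hence $\hat u_q=\varphi(q\cap W)$, for $q\in V\cup E$, defines a point of the 2-link relaxation. As $\hat u_e=1$ and $\hat u_p=\hat u_{p'}=1/3$, this point violates the valid inequality

$$u_e-u_p-u_{p'}-\sum_{v\in e\setminus W}u_v\le0.$$

Lemma 1 gives a contradiction. □

Theorem 1 contains the two results from which we started. If $H(s)$ has no negative special cycle of any length, then a positive and a negative edge share at most one vertex. In this case $F_{H(s)}$ is the signed standard linearization polytope, and we recover its integrality [3, 5], as well as the corresponding result of Hansen and Simeone [14] for quadratic functions. Next, $F_H$ is an integer polytope if and only if (a) holds for every $s$. By Theorem 1, this means that $H$ has no long special cycle, and that no two edges have crossing traces on a third edge. This property is equivalent to γ-acyclicity [13], so we recover the theorem of [8].

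Other exactness results for polynomials of arbitrary degree concern linearizations with additional monomials [15], running intersection inequalities [9], extended formulations for β-acyclic hypergraphs [10], and the complete edge relaxation [11]. Like the polynomial algorithms for β-acyclic hypergraphs [7] and for bounded incidence treewidth [4], they do not take signs into account. Closest in spirit to our question is the work of Michini [18], who characterized the sign patterns of quadratic functions for which the cycle relaxation is exact.

Condition (B2) is easy to test. We do not know whether (B1) can be tested in polynomial time when (B2) holds, and Corollary 1 makes no claim about recognition.

## 3 Proof of the main theorem

Statement (a) implies (b), because the integer points of $F_H$ are the vectors $\chi(X)$. The other three implications are established in separate propositions. We begin with (d) ⇒ (a).

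**Proposition 1.** *If $F_{H(s)}$ is an integer polytope and $f$ has sign pattern $s$, then every vertex of $F_H$ maximizing $L_f$ is integer.*

*Proof.* Let $u^*$ be such a vertex and let $f^*$ be the optimal value of (1), so that $L_f(u^*)\ge f^*$. Write $u^*$ as a convex combination, with positive multipliers, of integer points of $F_{H(s)}$. By (6), each of these points $u$ satisfies $L_f(u)\le L_f(\chi(X))\le f^*$, where $X=\{v:u_v=1\}$. Equality must hold throughout. Since no $a_e$ is zero, this forces $u=\chi(X)\in F_H$. As $u^*$ is a vertex of $F_H$, it is one of these points. □

We turn to (b) ⇒ (c). The two functions used in the proof come from the odd-cycle inequalities [19] and from the simplest running intersection inequality [9].

**Proposition 2.** *If $H(s)$ is not γ-balanced, then $F_H$ is not exact for some $f$ with sign pattern $s$.*

*Proof.* We select a set $W$ of vertices, some edges, and a linear function $h$.

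If (B1) fails, select the vertices and the edges of a long negative special cycle, and let $k$ be the number of its negative edges. For a selected edge $e$ with $e\cap W=\{v,v'\}$, put $d_e(u)=2u_e-u_v-u_{v'}$. Let $h=-\sum s_ed_e$, where the sum runs over the selected edges. For $X\subseteq W$, the value $d_e(\chi(X))$ is $1$ if $X$ contains exactly one of $v,v'$, and it is $0$ otherwise. The value $1$ occurs an even number of times around the cycle. Since $k$ is odd, $h(\chi(X))\le k-1$.

If (B1) holds and (B2) fails, select a negative edge $e$, positive edges $p,p'$, and $W=\{v_1,v_2,v_3\}\subseteq e$ with $p\cap W=\{v_1,v_2\}$ and $p'\cap W=\{v_2,v_3\}$. Let $h(u)=u_e+u_{v_2}-u_p-u_{p'}$. Then $h(\chi(X))\le0$ for all $X\subseteq W$.

In both cases, define $\varphi$ on the subsets of $W$ as follows: $\varphi(\emptyset)=0$; $\varphi(T)=1/2$ if $T$ is a singleton or the trace on $W$ of a selected positive edge; and $\varphi(T)=1$ otherwise. This function is monotone and subadditive, so $\hat u_q=\varphi(q\cap W)$ defines a point of $F_H$. The point has value $1/2$ on $W$ and on the selected positive edges, and value $1$ on the selected negative edges. Thus $h(\hat u)=k$ in the first case, and $h(\hat u)=1/2$ in the second.

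Since $\hat u$ vanishes on $V\setminus W$, Lemma 1 applies to the function $h(u)-\mu\sum_{v\notin W}u_v$ for large $\mu$. □

It remains to prove (c) ⇒ (d). For the sake of an induction, we allow from now on edges with a single vertex, and different edges with the same vertex set. Definitions 3–5 and condition (6) apply without change. Note that deleting an edge preserves (B1) and (B2).

We use the following classical result.

**Theorem 2** (Berge [1, 2])**.** *If a hypergraph has no special cycle of odd length, then its vertices can be colored with two colors so that every edge with at least two vertices receives both colors.*

The first lemma shows how to recombine two sets $Y$ and $Z$ when $Y$ contains two vertices $i,j$ that $Z$ avoids. The outcome is as good as if $Z$ had also met every edge containing both $i$ and $j$.

**Lemma 2.** *Let $H(s)$ be γ-balanced, let $w$ be compatible with $s$, and put $g(X)=w\cdot\chi(X)$. Let $i,j$ be distinct vertices of a set $Y\subseteq V$, and let $Z\subseteq V\setminus\{i,j\}$. Then there are $X_1,X_2\subseteq V$ such that*

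$$g(X_1)+g(X_2)\ \ge\ g(Y)+g(Z)+\sum_{e\in E:\ e\supseteq\{i,j\},\ e\cap Z=\emptyset}w_e. \tag{7}$$

*Proof.* For $e\in E$, put $m_e=2$ if $e\supseteq\{i,j\}$, and $m_e=\chi_e(Y)+\chi_e(Z)$ otherwise. Then $m_e$ is the coefficient of $w_e$ on the right-hand side of (7).

Let $D$ be the symmetric difference of $Y$ and $Z$, and let $R=\{p\in E^+: m_p=1\}$. An *$R$-path* is a sequence $v_0,p_1,v_1,\dots,p_k,v_k$, with $k\ge0$, whose vertices lie in $D$ and such that $v_{t-1},v_t\in p_t\in R$ for all $t$. Being joined by an $R$-path is an equivalence relation on $D$, whose classes we call *blocks*. Each $p\in R$ meets exactly one of $Y$ and $Z$. Hence every block is contained in $Y\setminus Z$ or in $Z\setminus Y$.

*Step 1: if a negative edge $e$ contains $i$ and $j$, then $i$ and $j$ lie in different blocks.* Call two vertices of $e\cap D$ *related* if they are equal or belong to a common member of $R$. By (B2), this is an equivalence relation. No member of $R$ contains both $i$ and $j$, so these two vertices are unrelated. Suppose that they lie in one block, and take an $R$-path that is shortest among all those joining two unrelated vertices of $e\cap D$. It has at least two edges. None of its inner vertices is in $e$, since such a vertex would be unrelated to one of the ends. By minimality, each of its edges contains only two of its vertices. Together with $e$, the path forms a long special cycle with exactly one negative edge, contrary to (B1).

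*Step 2: the blocks can be colored with colors 1 and 2 so that every negative edge meeting two or more blocks meets both colors.* Form a hypergraph whose vertices are the blocks, in which each negative edge meeting $D$ is represented by the set of blocks that it meets. Suppose that it has a special cycle $(D_1,e_1,\dots,D_k,e_k)$ of odd length. In each $D_t$, choose a shortest $R$-path from $e_{t-1}\cap D_t$ to $e_t\cap D_t$, where $e_0=e_k$. The edges of this path meet no other block, and each contains only two vertices of the path. The edge $e_{t-1}$ contains only the first vertex of the path, $e_t$ contains only the last one, and the other edges among $e_1,\dots,e_k$ avoid $D_t$. These paths and $e_1,\dots,e_k$ therefore form a long special cycle of $H$ with $k$ negative edges, contrary to (B1). Theorem 2 now gives the coloring.

*Step 3: recombination.* For $r=1,2$, let $X_r$ be the union of $Y\cap Z$ and of the blocks of color $r$. The vertex terms on the two sides of (7) agree. Put $n_e=\chi_e(X_1)+\chi_e(X_2)$. It suffices to show that $n_p\le m_p$ on $E^+$ and that $n_e\ge m_e$ on $E^-$.

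A positive edge with $m_p=0$ avoids $Y\cup Z=X_1\cup X_2$. One with $m_p=1$ meets this set within a single block, so $n_p=1$. If $m_p=2$, there is nothing to prove.

A negative edge with $m_e\ge1$ meets $X_1\cup X_2$, so only the case $m_e=2$ remains. If $e$ meets $Y\cap Z$, then $n_e=2$. Otherwise, $e$ meets both $Y\setminus Z$ and $Z\setminus Y$, or it contains $i$ and $j$. In either case it meets two blocks, by Step 1 in the latter. Hence $n_e=2$ by Step 2. □

The additional term in (7) is the contribution of a fictitious vertex that lies in exactly the edges containing both $i$ and $j$. Adding such a vertex can create long negative special cycles. The next three lemmas show that this does not happen if a positive edge containing $i$ and $j$ is shrunk at the same time.

The *incidence graph* of $H$ is the bipartite graph on $V\cup E$ in which $v$ and $e$ are adjacent when $v\in e$. Its *negative nodes* are the elements of $E^-$. Condition (B1) says that every chordless cycle with at least six nodes has an even number of negative nodes.

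**Lemma 3.** *Assume (B1). In the incidence graph, let $\alpha,\beta$ be distinct nodes that are not negative. Let $Q=(q_1,r_1,q_2,\dots,r_{k-1},q_k)$, with $k\ge3$, be a chordless path on which the common neighbors of $\alpha$ and $\beta$ are exactly $q_1$ and $q_k$. Suppose that $\alpha$ and $\beta$ have a common neighbor $z$ that is not negative and is adjacent to none of $r_2,\dots,r_{k-2}$. Then $Q$ has an even number of negative nodes.*

*Proof.* As $Q$ is chordless, it contains neither $\alpha$ nor $\beta$. Let $N(a,b)$ be the number of negative nodes on the subpath from $q_a$ to $q_b$, ends included. By (B1):

(i) If $b\ge a+2$, and one of $\alpha,\beta$ is adjacent to $q_a$ and $q_b$ but to no node between them, then $N(a,b)$ is even.

Mark each of $q_2,\dots,q_{k-1}$ with $\alpha$ or with $\beta$ if it is adjacent to that node. No node receives both marks. Call a pair $a<b$ a *switch* if $q_a$ and $q_b$ carry different marks and no node between them is marked. For a switch, the subpath from $q_a$ to $q_b$ forms with $\alpha,z,\beta$ a chordless cycle with at least six nodes. Hence:

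(ii) If $(a,b)$ is a switch, then $N(a,b)$ is even.

If there is no switch, then one of the two marks does not occur, and (i) applies to $(1,k)$. Otherwise, let $(a_1,b_1),\dots,(a_m,b_m)$ be the switches in their order along $Q$, and put $a_0=1$ and $b_{m+1}=k$. For $0\le t\le m$, exactly one of the two marks occurs strictly between $q_{a_t}$ and $q_{b_{t+1}}$, and both of these nodes are adjacent to the other member of $\{\alpha,\beta\}$. So $N(a_t,b_{t+1})$ is even by (i). The lemma now follows from (ii) and the identity

$$N(1,k)=\sum_{t=0}^mN(a_t,b_{t+1})-\sum_{t=1}^mN(a_t,b_t).\qquad\square$$

**Lemma 4.** *A γ-balanced signed hypergraph remains γ-balanced when a nonempty intersection of positive edges is added as a new positive edge.*

*Proof.* By induction, it suffices to add the intersection of two positive edges $p$ and $p'$. By (B2), its trace on a negative edge is empty or equals the trace of $p$ or of $p'$. So (B2) is preserved.

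Consider a long special cycle through the new edge. Removing this edge leaves a chordless path $Q$ in the original incidence graph, whose ends are its only vertices in $p\cap p'$. Lemma 3, with $\alpha=p$, $\beta=p'$ and $z=q_1$, shows that the cycle is not negative. □

**Lemma 5.** *Let $H(s)$ be γ-balanced, let $B$ be the intersection of one or more positive edges, let $i,j\in B$ be distinct, and let $U\subseteq B\setminus\{i,j\}$. Call an edge* attached *if it meets $U$ or contains $\{i,j\}$. Define $H'$ on the vertex set $(V\setminus B)\cup\{\omega\}$, where $\omega$ is a new vertex, by replacing each edge $e$ by*

$$e'=\begin{cases}(e\setminus B)\cup\{\omega\}&\text{if } e \text{ is attached,}\\ e\setminus B&\text{otherwise,}\end{cases}$$

*keeping all signs and discarding empty edges. Then:*

1. *If a negative edge $e$ and a positive edge $p$ are both attached and share a vertex outside $B$, then $e\cap B\subseteq p$.*
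2. *$H'(s)$ is γ-balanced.*

*Proof.* By Lemma 4, we may assume that $B$ is a positive edge. Let $H^\sigma$ arise from $H$ by deleting $i$ and $j$, and inserting a new vertex $\sigma$ in every edge that contained both. Edges keep their names and signs. Put $\Omega=U\cup\{\sigma\}$. In $H^\sigma$, the edge $B$ contains $\Omega$, and the attached edges are those meeting $\Omega$. We first show:

(†) A long special cycle of $H^\sigma$ is not negative if it uses the edge $B$ or has at most one vertex in $B$.

If the cycle avoids $\sigma$, it is a special cycle of $H$. Otherwise, removing $\sigma$ leaves a chordless path $Q$ in the incidence graph of $H$, whose ends are its only edges containing both $i$ and $j$. Either $B$ is an end of $Q$, or $B$ contains no vertex of $Q$. In both cases, Lemma 3 applies with $\alpha=i$, $\beta=j$ and $z=B$. This proves (†).

For statement 1, let $v\in(e\cap p)\setminus B$. Suppose that $e$ and $p$ have no common vertex in $\Omega$. Choose $v_1\in e\cap\Omega$ and $v_2\in p\cap\Omega$. Then $(v_1,e,v,p,v_2,B)$ is a negative special cycle of $H^\sigma$, contrary to (†). Hence the traces $p\cap e$ and $B\cap e$ intersect in $H$. The first contains $v\notin B$, so (B2) gives $e\cap B\subseteq p$.

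We next verify (B1) for $H'$. A special cycle avoiding $\omega$ is a special cycle of $H$. So let $(\omega,e_1',v_2,\dots,v_k,e_k')$ be a long special cycle of $H'$. Then $v_2,\dots,v_k$ lie outside $B$, and $e_2,\dots,e_{k-1}$ avoid $\Omega$ in $H^\sigma$. If $e_1$ and $e_k$ share a vertex of $\Omega$, substitute it for $\omega$. If not, replace $\omega$ by a vertex of $e_k\cap\Omega$, the edge $B$, and a vertex of $e_1\cap\Omega$. Either way, we get a long special cycle of $H^\sigma$ with the same negative edges. By (†), it is not negative.

Finally, suppose that (B2) fails in $H'$. Then there are a negative edge $e$, positive edges $p,q$, and vertices $v_1,v_2,v_3\in e'$ with $v_1\in p'\setminus q'$, $v_2\in p'\cap q'$ and $v_3\in q'\setminus p'$. One of these vertices is $\omega$, because (B2) holds in $H$.

If $v_2=\omega$, then by statement 1 both $p$ and $q$ contain the nonempty set $e\cap B$. Their traces on $e$ then cross in $H$, which is impossible. By symmetry, we are left with $v_1=\omega$. Statement 1 gives $e\cap B\subseteq p$. In view of $v_2$ and $v_3$, condition (B2) gives $e\cap p\subseteq q$. Thus $q$ contains $e\cap B$. Since $e$ is attached, so is $q$, contradicting $\omega\notin q'$. □

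We can now complete the proof of Theorem 1. As in Lovász's proof of the matching polytope theorem [17], we look for one inequality of the system that is tight at all optimal solutions.

**Proposition 3.** *If $H(s)$ is γ-balanced, then $F_{H(s)}$ is an integer polytope.*

*Proof.* Take a counterexample with the fewest vertices and, subject to this, the fewest edges. It has a negative edge $e_0$, since the constraint matrix of (4) is totally unimodular.

Let $P$ be the convex hull of the integer points of $F_{H(s)}$. It is full-dimensional. Indeed, by (6), it contains the origin, the unit vector of each positive edge, for each vertex $v$ the vector with ones at $v$ and at the positive edges containing $v$, and for each negative edge $e$ the vector just described for some $v\in e$, with an additional one at $e$.

Let $w\cdot u\le M$ define a facet of $P$ and be violated by some point of $F_{H(s)}$. Since $P$ is full-dimensional, we have:

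(∗) Each of the inequalities (4) and (5), and each bound, is strict at some integer point of this facet.

For $p\in E^+$, the facet thus has an integer point with $u_p=0$. Raising $u_p$ to $1$ preserves (6), so $w_p\le0$. In the same way, $w_e\ge0$ for $e\in E^-$. Suppose that $w_e=0$ for some edge $e$. Then $w\cdot u\le M$ is valid for the integer points of the signed flower polytope of the hypergraph without $e$, and hence for this whole polytope by minimality. As this polytope contains the projection of $F_{H(s)}$, we get a contradiction. So $w$ is compatible with $s$, and no edge has weight zero.

Put $g(X)=w\cdot\chi(X)$ and $\mathcal O=\{X\subseteq V: g(X)=M\}$. By (6), the integer points of the facet are the vectors $\chi(X)$ with $X\in\mathcal O$. By (∗), some $X_0\in\mathcal O$ is disjoint from $e_0$. Call a positive edge $p$ *clean* if every member of $\mathcal O$ that meets $p$ also meets $p\cap e_0$.

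**Claim.** *If a member of $\mathcal O$ contains two distinct vertices $i,j$ of $e_0$, then some clean edge contains both $i$ and $j$.*

We first deduce the proposition from the claim. For each maximal set among the nonempty traces of clean edges on $e_0$, choose one clean edge with this trace. Let $K$ consist of the chosen edges and of the vertices of $e_0$ that they do not cover. By (B2), the traces of the members of $K$ partition $e_0$. A set $Y\in\mathcal O$ meets a member of $K$ if and only if it meets the corresponding part, and by the claim it meets at most one part. Thus $\chi_{e_0}(Y)=\sum_{q\in K}\chi_q(Y)$ for all $Y\in\mathcal O$, contrary to (∗).

To prove the claim, let $\mathcal P$ be the set of positive edges containing $\{i,j\}$, and suppose that none of them is clean. Apply Lemma 2, taking for $Y$ a member of $\mathcal O$ that contains $i$ and $j$. Since $g\le M$ and $g(Y)=M$, we obtain

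$$g(Z)+\sum_{e\supseteq\{i,j\},\ e\cap Z=\emptyset}w_e\ \le\ M\qquad\forall Z\subseteq V\setminus\{i,j\}. \tag{8}$$

For $Z=X_0$, the sum contains the term $w_{e_0}>0$, so it must also contain a negative term. Hence some member of $\mathcal P$ is disjoint from $X_0$. In particular, $\mathcal P\neq\emptyset$, and $X_0$ is disjoint from $B=\bigcap_{p\in\mathcal P}p$.

*Choice of witnesses.* For each $p\in\mathcal P$, choose $Y_p\in\mathcal O$ that meets $p$ but not $p\cap e_0$. If no $Y_p$ meets $B$, put $U=\emptyset$.

Otherwise, note that the traces on $e_0$ of the members of $\mathcal P$ form a chain, by (B2). Among the edges $p\in\mathcal P$ for which $Y_p$ meets $B$, let $p^*$ have the largest trace, and put $U=Y_{p^*}\cap B$. For each of these edges $p$, replace $Y_p$ by $Y_{p^*}$. This is allowed, because $Y_{p^*}$ meets $B\subseteq p$ and avoids $p^*\cap e_0\supseteq p\cap e_0$.

In both cases $U\subseteq B\setminus\{i,j\}$, and every set in

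$$\mathcal Y=\{X_0\}\cup\{Y_p:p\in\mathcal P\}$$

has intersection $\emptyset$ or $U$ with $B$.

*A smaller instance.* Let $H'$ be the hypergraph of Lemma 5. It is γ-balanced and has fewer vertices than $H$, so $F_{H'(s)}$ is an integer polytope. Define $w'$ by $w'_\omega=\sum_{v\in U}w_v$, with all other vertices and edges keeping their weights. For $Z\subseteq V\setminus B$, the set $Z$ has weight $g(Z)$ in $H'$, and the weight of $Z\cup\{\omega\}$ is the left-hand side of (8) for the set $Z\cup U$. Both weights are at most $M$. By (6) and integrality,

$$w'\cdot u\le M\qquad\forall u\in F_{H'(s)}. \tag{9}$$

For $Y\in\mathcal Y$, define a vector $u^Y$ as follows. Put $u^Y_v=\chi_v(Y)$ for $v\in V\setminus B$, and $u^Y_{e'}=\chi_e(Y)$ for each edge $e'$ of $H'$. Put $u^Y_\omega=1$ if $Y$ meets $B$, and $u^Y_\omega=0$ otherwise.

If $Y$ meets $B$, then $Y\cap B=U\ne\emptyset$. In this case $Y$ meets every attached positive edge, since such an edge meets $U$ or contains $B$. Also, every edge meeting $Y\cap B$ is attached. It follows that $u^Y$ satisfies (6) in $H'$, which is also clear if $Y$ avoids $B$. Thus $u^Y\in F_{H'(s)}$. As $Y$ meets no discarded edge, $w'\cdot u^Y=g(Y)=M$.

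*An improving perturbation.* Let $\bar u$ be the average of the points $u^Y$, $Y\in\mathcal Y$. Obtain $\hat u$ from $\bar u$ by adding $\varepsilon>0$ to the coordinate of $e_0'$ and, if $U=\emptyset$, also to the coordinate of $\omega$. In the latter case $w'_\omega=0$. Hence

$$w'\cdot\hat u=M+\varepsilon w_{e_0}>M.$$

We contradict (9) by showing that $\hat u\in F_{H'(s)}$ for small $\varepsilon$.

The bounds hold, because $u^{X_0}$ vanishes at $e_0'$ and at $\omega$. Constraints (4) are affected only if $U=\emptyset$. In that case $\bar u_\omega=0$, the positive edges containing $\omega$ are the edges $p'$ with $p\in\mathcal P$, and $\bar u_{p'}>0$ because $Y_p$ meets $p$. Constraints (5) for edges other than $e_0'$ remain satisfied, since their right-hand sides do not decrease.

It remains to consider (5) for a cover $K$ of $e_0'$. Let $q\in K$ cover $\omega$. There are three cases.

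- If $q=p'$ for some $p\in\mathcal P$, put $Y=Y_p$.
- If $q$ is not of this form and $U=\emptyset$, then $q=\omega$. Both sides of the constraint increase by $\varepsilon$, so it holds at $\hat u$.
- If $q$ is not of this form and $U\ne\emptyset$, put $Y=Y_{p^*}$. Here $q$ covers no vertex of $e_0'$ other than $\omega$. Indeed, if $q=p'$ for a positive edge $p$ sharing a vertex with $e_0$ outside $B$, then statement 1 of Lemma 5 gives $\{i,j\}\subseteq e_0\cap B\subseteq p$, that is, $p\in\mathcal P$.

In the first and third cases, $u^Y_q=1$. Moreover, the vertices of $Y\cap e_0$ lie outside $B$ and are not covered by $q$. So if $u^Y_{e_0'}=1$, then a second member of $K$ has value $1$ in $u^Y$. The constraint is therefore strict at $u^Y$. It is then strict at $\bar u$, and it holds at $\hat u$ for small $\varepsilon$.

This proves the claim, and with it the proposition. □
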